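# A Short Proof of the Invariance Principle for a Recursive Estimator of a Probability Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recursive estimator $f_n^\dagger(x)=n^{-1}h_n^{-1/2}\sum_{j=1}^n h_j^{-1/2}K\big((x-X_j)/h_j\big)$ of Wegman and Davies is studied at a point where the bounded density $f$ is continuous and positive. Its almost sure invariance principle is proved from one Taylor expansion, a telescoping sum and Doob's inequality, without the Skorokhod embedding or any other approximation theorem. The integral test, the law of the iterated logarithm and asymptotic normality are then read off from Brownian motion. The kernel need only be bounded and integrable, and the conditions $h_n\to0$, $\liminf nh_n/\log n>0$ suffice for all four conclusions.

Keywords: recursive density estimation, almost sure invariance principle, coupling, logistic distribution, integral test, law of the iterated logarithm.

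A.M.S. Classification Nos. 62G07, 60F15, 60F17.

## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are independent with common density $f$. The kernel estimator of Rosenblatt (1956) and Parzen (1962) applies one bandwidth to the whole sample. Wolverton and Wagner (1969) and Yamato (1971) obtained a recursive estimator by giving each observation its own bandwidth, and Wegman and Davies (1975) proposed the variant

$$f_n^\dagger(x)=\frac1{n\sqrt{h_n}}\sum_{j=1}^n\frac1{\sqrt{h_j}}K\left(\frac{x-X_j}{h_j}\right).$$

Their main result, Theorem 3 of that report, consists of an almost sure invariance principle for $f_n^\dagger(x)$, an integral test, a law of the iterated logarithm and a central limit theorem. Its bandwidth condition is

$$\frac{nh_n}{\log n\,(\log_2n)^{2(\alpha+1)}}\to\infty ,\tag{1}$$

where $\log_2=\log\log$ and $\alpha\ge0$ depends on the conclusion sought.

Wegman and Davies verify the hypotheses of a theorem of Jain, Jogdeo and Stout (1975), which follows the method of Strassen (1964). Written out for these summands, that is the simplest earlier proof we know. It needs the Skorokhod embedding, moment bounds for the stopping times, a strong law with a rate for those times, and an estimate of Brownian increments to remove the random clock. One can instead quote the deeper approximation of Sakhanenko (1984), or obtain individual conclusions from the theorems of Kolmogorov (1929) and Feller (1943), but the work then lies in the result quoted. Later laws of the iterated logarithm for density estimators are given by Hall (1981) and by Mokkadem, Pelletier and Slaoui (2009).

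Here we construct the Brownian motion directly, one summand at a time. Its difference from the partial sum is a difference of two logistic variables, up to an error with a deterministic bound. There is no random clock, so none of the steps concerning stopping times is needed, and one construction serves every $\alpha$. Apart from elementary probability, we quote only Khinchin's law and Kolmogorov's test for Brownian motion. The earlier route needs these too, and they enter only after the invariance principle has been proved.

The point $x$ is fixed. Our standing assumptions are

$$f\text{ is bounded and is continuous at }x,\qquad K\text{ is Borel, bounded and integrable},\tag{2}$$

and

$$h_n>0,\qquad h_n\to0,\qquad \liminf_{n\to\infty}\frac{nh_n}{\log n}>0 .\tag{3}$$

The last condition is weaker than (1) for every $\alpha\ge0$.

## 2. Asymptotic Variance and Size of the Summands

Put $v=f(x)\int_{-\infty}^\infty K^2(u)\,du$ and

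$$Y_j=\frac1{\sqrt{h_j}}\left[K\left(\frac{x-X_j}{h_j}\right)-E\,K\left(\frac{x-X_j}{h_j}\right)\right].$$

For these, or any other independent variables with mean zero and finite variance, we write

$$\sigma_j^2=EY_j^2,\qquad S_n=\sum_{j=1}^nY_j,\qquad V_n=\sum_{j=1}^n\sigma_j^2,\qquad S_0=V_0=0 .$$

We let $S(t)$ be the step function which equals $S_n$ at $t=V_n$ and is constant on $[V_n,V_{n+1})$. Terms of variance zero vanish a.s. and cause no ambiguity. For the estimator,

$$S_n=n\sqrt{h_n}\,\big(f_n^\dagger(x)-Ef_n^\dagger(x)\big).\tag{4}$$

**Lemma 1:** Under (2) and (3), $\sigma_j^2\to v$, and hence $V_n/n\to v$. There is also a constant $B>0$ such that, for all $m\ge1$,

$$|Y_j|\le B\,2^{m/2}m^{-1/2}\qquad\text{if }2^{m-1}\le j<2^m .$$

**Proof:** By dominated convergence,

$$\sigma_j^2=\int K^2(u)f(x-h_ju)\,du-h_j\left(\int K(u)f(x-h_ju)\,du\right)^2\to v .$$

For the second assertion, $|Y_j|\le2h_j^{-1/2}\sup|K|$. By (3), $1/h_j$ is at most a constant times $j/\log(2j)$, and $j/\log (2j)\le2^m/(m\log2)$ in the stated range. □

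## 3. A Recursive Coupling

Lindeberg (1922) exchanged summands for normal variables one at a time by means of Taylor's formula. Zhai (2018) carried out such exchanges in a transport metric, in the presence of an independent normal variable. Sakhanenko (1988, 2000) developed elementary methods for the invariance principle, and his work is the closest in aim to this section. We have not been able to compare his constructions with ours in detail, and we claim no priority for the general idea of smoothing and coupling term by term. An auxiliary state of fixed law whose increments telescope is also used in online discrepancy theory; see Liu, Sah and Sawhney (2022) and Altschuler and Tikhomirov (2026).

We smooth with a logistic variable, because this makes the cost of each exchange uniformly bounded. A variable $L$ is logistic if its distribution function is $F(u)=1/(1+e^{-u})$. In that case $P[|L|>u]\le2e^{-u}$. The density $p=F(1-F)$ satisfies

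$$0<p\le\tfrac14,\qquad p'=p(1-2F),\qquad p''=p(1-6p).$$

Thus $|(\log p)'|\le1$, and

$$|p''|\le p,\qquad e^{-|y|}p(u)\le p(u+y)\le e^{|y|}p(u).\tag{5}$$

**Lemma 2:** Let $Y$ have mean zero and variance $\sigma^2$, with $|Y|\le b\le\frac12$. Let $Z$ be $N(0,\sigma^2)$, and let $L$ be logistic and independent of $(Y,Z)$. There is an increasing function $T$ such that $T(L+Y)$ has the law of $L+Z$ and

$$|T(w)-w|\le8b\sigma^2\qquad\text{for every real }w.$$

**Proof:** The distribution functions of $L+Y$ and $L+Z$ are $G(u)=EF(u-Y)$ and $H(u)=EF(u-Z)$. Both are continuous and strictly increasing, so $T=H^{-1}\circ G$ carries the first law to the second.

By Taylor's formula and (5),

$$\left|F(u-y)-F(u)+yp(u)-\tfrac12y^2p'(u)\right|\le\tfrac16|y|^3e^{|y|}p(u).$$

We have $E|Y|^3e^{|Y|}\le2b\sigma^2$. Since $\sigma\le b\le\frac12$, the Cauchy–Schwarz inequality gives

$$E|Z|^3e^{|Z|}\le\big(15\sigma^6\cdot2e^{2\sigma^2}\big)^{1/2}\le8b\sigma^2 .$$

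The first two moments of $Y$ and $Z$ agree, and therefore

$$|G(u)-H(u)|\le\tfrac53\,b\sigma^2p(u).$$

Put $d=8b\sigma^2\le1$. For $|s-u|\le d$, (5) gives $G'(s)=Ep(s-Y)\ge e^{-3/2}p(u)$. As $8e^{-3/2}>\frac53$, it follows that

$$G(u-d)\le H(u)\le G(u+d).$$

At $u=T(w)$ the middle term is $G(w)$, so $|T(w)-w|\le d$. □

The next step splits $T(L+Y)$ into a normal variable and an independent logistic variable. The normal part is kept, and the logistic part is used again to smooth the next summand. For this reason the smoothing errors do not accumulate.

**Lemma 3:** Let $Y_1,\ldots,Y_n$ be any independent variables with mean zero and $|Y_j|\le b\le\frac12$. From them and independent auxiliary variables one can construct a standard Brownian motion $\xi$ on $[0,V_n]$ such that, for all $u\ge0$,

$$P\Big[\sup_{t\le V_n}|S(t)-\xi(t)|>8bV_n+4u\Big]\le60(1+V_n)e^{-u}.$$

**Proof:** We may discard terms of variance zero. Let $T_j$ be the function of Lemma 2 for $Y_j$, and let $L_0$ be logistic and independent of the summands. Given $L_{j-1}$, put

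$$W_j=T_j(L_{j-1}+Y_j).$$

Using a fresh uniform variable, draw $Z_j$ from the density proportional to $p(W_j-z)\exp(-z^2/2\sigma_j^2)$, and set $L_j=W_j-Z_j$. In other words, $(L_j,Z_j)$ is drawn from the conditional law of $(L,Z)$ given $L+Z=W_j$, where $L$ is logistic and $Z$ is an independent $N(0,\sigma_j^2)$ variable.

We claim that, for each $j$, the variables

$$Z_1,\ldots,Z_j,\ L_j,\ Y_{j+1},\ldots,Y_n$$

are independent, with $L_j$ logistic and $Z_i$ distributed as $N(0,\sigma_i^2)$. This is true for $j=0$. If it is true for $j-1$, then $W_j$ has the law of $L+Z$ by Lemma 2, and so $(L_j,Z_j)$ has the law of the independent pair $(L,Z)$. Moreover $(L_j,Z_j)$ is a function of $L_{j-1}$, $Y_j$ and the fresh uniform variable, so it is independent of the rest of the list. This proves the claim.

Set $\xi(V_k)=Z_1+\cdots+Z_k$, and interpolate with independent Brownian bridges. Then $\xi$ is a standard Brownian motion. Lemma 2 says that

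$$|(L_{j-1}+Y_j)-(L_j+Z_j)|\le8b\sigma_j^2 .$$

Summing over $j\le k$, we obtain

$$\big|S_k-\xi(V_k)-(L_k-L_0)\big|\le8bV_k,\qquad0\le k\le n.\tag{6}$$

It remains to pass to the supremum. For each integer $i$ with $0\le i\le V_n$, let $s=V_k$ be the largest of $V_0,\ldots,V_n$ not exceeding $i$, and let $s'=\min(i+1,V_n)$. The intervals $[s,s']$ cover $[0,V_n]$, there are at most $1+V_n$ of them, and each has length at most 2 because $\sigma_j^2\le\frac14$. For $t\in[s,s']$, (6) gives

$$|S(t)-\xi(t)|\le8bV_n+|L_0|+|L_k|+|S(t)-S(s)|+|\xi(t)-\xi(s)|.\tag{7}$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\pm Y_j}\le e^{\sigma_j^2}$. Hence $Ee^{\pm(S(s')-S(s))}\le e^2$, and also $Ee^{\pm(\xi(s')-\xi(s))}=e^{(s'-s)/2}\le e^2$. Apply Doob's inequality to these exponentials, taking each process in its own filtration. Each of the last two terms of (7) then exceeds $u$ somewhere on $[s,s']$ with probability at most $2e^2e^{-u}$. The same bound holds for $|L_0|$ and $|L_k|$. As $8e^2<60$, summing over the intervals completes the proof. □

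## 4. The Invariance Principle and Its Consequences

For a function $\phi$ which is positive and nondecreasing for large $t$, write

$$I(\phi)=\int^\infty\frac{\phi(t)}t\exp\big(-\phi^2(t)/2\big)\,dt .$$

Only convergence at infinity matters. We recall two classical properties of a standard Brownian motion $\xi$; see Itô and McKean (1965) and Sirao and Nisida (1952).

*Khinchin's law.* Almost surely, $\xi(t)/(2t\log_2t)^{1/2}$ has upper limit $1$ and lower limit $-1$ as $t\to\infty$.

*Kolmogorov's test.* The probability that $\xi(t)>t^{1/2}\phi(t)$ for arbitrarily large $t$ is 0 if $I(\phi)<\infty$, and is 1 if $I(\phi)=\infty$.

We now return to the summands of the estimator.

**Theorem 1:** Assume (2) and (3). In parts (a), (b) and (d), assume also that $v=f(x)\int K^2(u)\,du>0$.

(a) On an enlargement of the probability space there is a standard Brownian motion $\xi$ such that, as $t\to\infty$,

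$$|S(t)-\xi(t)|=O\big(t^{1/2}(\log t)^{-1/6}\log_2t\big)\quad\text{a.s.}$$

In particular, for every $\alpha\ge0$,

$$|S(t)-\xi(t)|=o\big(t^{1/2}(\log_2t)^{(1-\alpha)/2}\big)\quad\text{a.s.}\tag{8}$$

(b) If $\phi$ is positive and nondecreasing, then $P[S_n>V_n^{1/2}\phi(V_n)\text{ i.o.}]$ is 0 when $I(\phi)<\infty$, and is 1 when $I(\phi)=\infty$.

(c) Almost surely,

$$\limsup_{n\to\infty}\left(\frac{nh_n}{\log_2n}\right)^{1/2}\big(f_n^\dagger(x)-Ef_n^\dagger(x)\big)=(2v)^{1/2},$$

and the lower limit is $-(2v)^{1/2}$.

(d) The variable $\big(f_n^\dagger(x)-Ef_n^\dagger(x)\big)\big/\sqrt{\operatorname{var}f_n^\dagger(x)}$ converges in distribution to $N(0,1)$.

**Proof:** Call $\{j:2^{m-1}\le j<2^m\}$ the $m$th block, and put $r_m=2B\,2^{m/2}m^{-1/6}$. By Lemma 1, the variables $Y_j/r_m$ in this block are bounded by $b=\frac12m^{-1/3}$. Their total variance is at most $Cm^{1/3}$, with $C$ independent of $m$.

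Apply Lemma 3 to these variables, using separate auxiliary variables for each block. Undo the scaling by multiplying space by $r_m$ and time by $r_m^2$. The resulting Brownian paths are independent, so placing them end to end gives a Brownian motion $\xi$. (If $\sup V_n<\infty$, continue it independently beyond that time.)

Let $D_m$ be the supremum distance between the step function of the $m$th block and its Brownian path, both started at zero. Lemma 3 with $u=2\log m$ gives

$$P\big[D_m>r_m(4C+8\log m)\big]\le60(1+Cm^{1/3})\,m^{-2}.$$

The right side is summable, so $D_m=O(r_m\log m)$ a.s. by the Borel–Cantelli lemma. Also $r_{m+1}/r_m\ge2^{1/3}$. Hence, for $n$ in the $m$th block,

$$\sup_{t\le V_n}|S(t)-\xi(t)|\le\sum_{k=1}^mD_k=O(r_m\log m)=O\big(n^{1/2}(\log n)^{-1/6}\log_2n\big)\quad\text{a.s.}\tag{9}$$

This holds whether or not $v$ is positive. If $v>0$, then $t\sim vn$ uniformly for $t\in[V_{n-1},V_n]$, and (a) follows.

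For (d), by (4) the variable in question is $S_n/V_n^{1/2}$. By (8) with $\alpha=1$, its difference from the standard normal variable $\xi(V_n)/V_n^{1/2}$ tends to zero a.s.

For (c), by (4) the sequence in question is $S_n/(n\log_2n)^{1/2}$. If $v>0$, then (8) and Khinchin's law show that $S(t)/(2t\log_2t)^{1/2}$ has upper and lower limits $\pm1$. On $[V_n,V_{n+1})$ we have $S(t)=S_n$ and $t\sim vn$, which gives (c). If $v=0$, then $V_n=o(n)$, so $\xi(V_n)=o\big((n\log_2n)^{1/2}\big)$ by Khinchin's law and the continuity of $\xi$. In this case (c) follows from (9).

For (b), suppose first that $\phi$ is bounded. Then $I(\phi)=\infty$, and the probability is 1 by (c). Otherwise $\phi\to\infty$, and we put

$$\psi(t)=\min\big(\phi(t),\,2(\log_2t)^{1/2}\big).$$

By (c), almost surely $S_n<2(V_n\log_2V_n)^{1/2}$ for large $n$. So replacing $\phi$ by $\psi$ changes the event only by a null set. The replacement does not affect convergence of the integral either. Indeed, at large $t$ with $\phi(t)\ne\psi(t)$, both integrands are at most the integrable function $2(\log_2t)^{1/2}/\big(t(\log t)^2\big)$.

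The functions $\psi_\pm=\psi\pm1/\psi$ are positive and nondecreasing for large $t$. Since $\psi_\pm\sim\psi$ and $\psi_\pm^2=\psi^2\pm2+o(1)$, the integrals $I(\psi_-)$, $I(\psi)$ and $I(\psi_+)$ converge or diverge together. By (8) with $\alpha=2$, almost surely

$$|S(t)-\xi(t)|\le t^{1/2}/\psi(t)\qquad\text{for all large }t.$$

If $I(\psi)<\infty$, Kolmogorov's test for $\psi_-$ gives $S(t)\le t^{1/2}\psi(t)$ for all large $t$, and in particular at $t=V_n$ for all large $n$. If $I(\psi)=\infty$, the test for $\psi_+$ gives $S(t)>t^{1/2}\psi(t)$ for arbitrarily large $t$. When such a $t$ lies in $[V_n,V_{n+1})$, monotonicity gives $S_n>V_n^{1/2}\psi(V_n)$. This proves (b). □

Since (1) implies the last condition of (3), Theorem 1 contains all four parts of Theorem 3 of Wegman and Davies (1975). Two points in the wording of that report need comment.

First, its part (c) is printed with a limit. This must be read as an upper limit, because the lower limit has the opposite sign.

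Second, its proof uses continuity of $f$ at $x$, through Parzen's lemma, and uses $f(x)>0$, through a positive lower bound on $V_n/n$. We have made both assumptions explicit. Some regularity at $x$ is needed in (c), since a density can be altered at a single point. Positivity cannot be dropped from (a), (b) or (d). To see this, take $f$ uniform on $[x+1,x+2]$, $K(u)=e^{-u^2}$ and $h_n=n^{-1/5}$. Then $|Y_j|\le j^{1/10}\exp(-j^{2/5})$, so $V_n$ and $|S_n|/V_n^{1/2}$ are bounded by constants. Thus $S(t)$ is not defined for large $t$, (b) fails for a large constant $\phi$, and (d) fails.

## REFERENCES

Altschuler, D.J. and Tikhomirov, K. (2026), Online Beck–Fiala down to logarithmic sparsity, arXiv:2607.14238.

Feller, W. (1943), The general form of the so-called law of the iterated logarithm, *Trans. Amer. Math. Soc.*, 54, pp. 373-402.

Hall, P. (1981), Laws of the iterated logarithm for nonparametric density estimators, *Z. Wahrscheinlichkeitstheorie*, 56, pp. 47-61.

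Itô, K. and McKean, H.P. (1965), *Diffusion Processes and Their Sample Paths*, Springer, Berlin.

Jain, N.C., Jogdeo, K. and Stout, W.F. (1975), Upper and lower functions for martingales and mixing processes, *Ann. Prob.*, 3, pp. 119-145.

Kolmogorov, A. (1929), Über das Gesetz des iterierten Logarithmus, *Math. Ann.*, 101, pp. 126-135.

Lindeberg, J.W. (1922), Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, *Math. Z.*, 15, pp. 211-225.

Liu, Y.P., Sah, A. and Sawhney, M. (2022), A Gaussian fixed point random walk, *Proc. 13th Innovations in Theoretical Computer Science Conference*.

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), The stochastic approximation method for the estimation of a multivariate probability density, *J. Statist. Plann. Inference*, 139, pp. 2459-2478.

Parzen, E. (1962), On estimation of a probability density function and mode, *Ann. Math. Statist.*, 33, pp. 1065-1076.

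Rosenblatt, M. (1956), Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.*, 27, pp. 832-837.

Sakhanenko, A.I. (1984), Rate of convergence in the invariance principle for non-identically distributed variables with exponential moments (in Russian), *Trudy Inst. Mat. (Novosibirsk)*, 3, pp. 4-49.

Sakhanenko, A.I. (1988), Simple method of obtaining estimates in the invariance principle, in *Probability Theory and Mathematical Statistics*, Lecture Notes in Math. 1299, Springer, Berlin.

Sakhanenko, A.I. (2000), A new way to obtain estimates in the invariance principle, in *High Dimensional Probability II*, Birkhäuser, Boston.

Sirao, T. and Nisida, T. (1952), On some asymptotic properties concerning Brownian motion, *Nagoya Math. J.*, 4, pp. 97-101.

Strassen, V. (1964), An invariance principle for the law of the iterated logarithm, *Z. Wahrscheinlichkeitstheorie*, 3, pp. 211-226.

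Wegman, E.J. and Davies, H.I. (1975), Remarks on some recursive estimators of a probability density, Institute of Statistics Mimeo Series No. 1021, University of North Carolina. Journal version: *Ann. Statist.*, 7 (1979), pp. 316-327.

Wolverton, C.T. and Wagner, T.J. (1969), Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Information Theory*, 15, pp. 258-265.

Yamato, H. (1971), Sequential estimation of a continuous probability density function and mode, *Bull. Math. Statist.*, 14, pp. 1-12.

Zhai, A. (2018), A high-dimensional CLT in $W_2$ distance with near optimal convergence rate, *Probab. Theory Related Fields*, 170, pp. 821-845.
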